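\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}

\title{\textbf{The Sharp Penalty for Adaptive Estimation of the Transition Density of Controlled Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

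\begin{abstract}
A histogram on a data-driven dyadic partition can estimate the transition density of a controlled Markov chain however the controls are chosen. The known oracle inequality, in empirical Hellinger loss, charges a partition $m$ a penalty of order $|m|\log n/n$. We reduce this penalty to $\{|m|+\kappa\log\log(e^e+n/\kappa)\}/n$, where $\kappa\le |m|$ is the number of cells that $m$ induces on the state-control space. The new inequality needs no assumption on the controls or on the density, has universal constants, and holds at all sample sizes simultaneously. The estimator is computed in polynomial time by linear programming. A matching minimax lower bound shows that both terms are necessary, even when the rule generating the controls is known. The second term is negligible for the partitions that approximate smooth functions, so the same estimator adapts to H\"older and Besov smoothness without logarithmic loss.
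\end{abstract}

\tableofcontents

\section{Introduction}

In a \textbf{controlled Markov chain (CMC)}, a controller observes a state $X_i$ and chooses a control $a_i$, after which the system moves according to
\begin{equation}\label{eq:cmc}
\Pb(X_{i+1}\in dy\mid \F_i)=s(X_i,a_i,y)\,\mu(dy).
\end{equation}
Here $\F_i$ contains everything observed up to and including $a_i$. The controller may use the whole past, as a learning algorithm or a physician would. The data therefore need not be stationary, recurrent or mixing. We study the estimation of the transition density $s$ from $n$ transitions.

Banerjee, Rao and Honnappa \cite[Theorem 1]{BRH} select a histogram $\hat s$ from a family $\M_\ell$ of dyadic partitions and obtain, for every CMC,
\begin{equation}\label{eq:old}
\E\,\Hc^2(s,\hat s)\le C\inf_{m\in\M_\ell}\Big\{\E\,\Hc^2(s,V_m)+\frac{|m|(1.5+\log n)}{n}\Big\}.
\end{equation}
In this bound $\Hc$ is the empirical Hellinger distance and $V_m$ is the cone of nonnegative step functions on $m$. It extends a theorem of Sart \cite{Sart} for uncontrolled chains, and Sart leaves open whether the logarithm is needed. The subsequent extension to contextual Markov decision processes \cite{BCB} also pays $\log n$ per dimension. Lacour \cite{Lacour} and Akakpo and Lacour \cite{AL} avoid the logarithm in quadratic loss, under assumptions on both the chain and the density.

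Sequential analysis suggests that something must be paid for adaptive controls. The law of the iterated logarithm forces a factor $\log\log n$ in the estimation of a single parameter at a data-dependent time \cite{Farrell,SRR,KG,DH}. Kaufmann and Koolen \cite{KK} prove deviation bounds with one such term for each arm of a one-parameter bandit. For i.i.d.\ data on a finite alphabet, Manole and Ramdas \cite{MR} give time-uniform bounds in which the iterated logarithm is added to the alphabet size. These results concern a fixed, correctly specified model, whereas \eqref{eq:old} concerns a large family of models, all of which may be wrong.

\paragraph{Technical Contributions:}
A partition $m$ of the (state, control, next state) space induces a partition $\pi(m)$ of the state-control space, which we call its \emph{shadow}. Theorem~\ref{thm:main} gives a new rule for selecting among the same histograms, for which the penalty in \eqref{eq:old} becomes
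\begin{equation}\label{eq:new}
\frac{|m|}{n}+\frac{|\pi(m)|}{n}\log\log\Big(e^e+\frac{n}{|\pi(m)|}\Big).
\end{equation}
Since $|\pi(m)|\le|m|$, this saves a factor of order at least $\log n/\log\log n$ for every partition. It saves the whole factor $\log n$ when $|\pi(m)|\log\log n\le |m|$. Theorem~\ref{thm:lower} shows that \eqref{eq:new} is minimax optimal in terms of $|m|$ and $|\pi(m)|$, over the whole range from regular partitions to those with $|\pi(m)|\asymp|m|$. Three questions arise in the proofs.

\begin{enumerate}
\item \textbf{Question of misspecification:} If $s$ varies inside the cells, the controller can steer the expected count of each cell separately. A direct argument then pays $\log\log n$ for every cell of $m$. We show that this freedom is already paid for by the approximation error (Lemma~\ref{lem:cell}). Only the numbers of visits to the cells of $\pi(m)$ cost anything more.
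\item \textbf{Question of computation:} The penalty \eqref{eq:new} is not a sum over the cells of $m$, so the dynamic program of \cite{Sart} does not apply. We let the selection rule randomize over partitions. This turns it into a bilinear game of polynomial size (Proposition~\ref{prop:lp}).
\item \textbf{Question of optimality:} To match \eqref{eq:new}, the iterated logarithm must be forced in many cells at once and against every estimator. We do this with one deterministic policy that does not depend on $s$.
\end{enumerate}

\subsection{Notation}

The state and control spaces are $\chi=[0,1]^{d_1}$ and $\I=[0,1]^{d_2}$, with $d_1,d_2\ge1$, and $D:=2d_1+d_2$. The measure $\mu$ is any finite Borel measure on $\chi$. After rescaling, this covers compact Euclidean spaces, as well as finite spaces with counting measure. The process $Z_i:=(X_i,a_i)$ is adapted to a filtration $(\F_i)_{i\ge0}$ and satisfies \eqref{eq:cmc}. We write
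\[
\omega(t):=\log\log(e^e+t),\qquad t\ge0.
\]
This function is increasing and concave with $\omega(0)=1$. Hence it is subadditive, and $\kappa\mapsto\kappa\,\omega(n/\kappa)$ is nondecreasing. The letters $c,C$ denote positive constants that may change between occurrences. We use Ville's inequality in the following form: a nonnegative supermartingale with $M_0\le1$ satisfies $\Pb(\sup_nM_n\ge x)\le1/x$ for all $x>0$.

\section{A Sharp Risk Bound for the Empirical Hellinger Loss}

\paragraph{Definitions.}
Let $\lambda_n:=n^{-1}\sum_{i<n}\delta_{Z_i}\otimes\mu$, where sums over time start at $i=0$. The \textbf{empirical Hellinger distance} between nonnegative functions is given by
\[
\Hc^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2\,d\lambda_n .
\]
For $K\subseteq\chi\times\I\times\chi$ and $Q\subseteq\chi\times\I$, define the counts
\[
N_K:=\sum_{i<n}\one_K(Z_i,X_{i+1}),\qquad T_Q:=\sum_{i<n}\one_Q(Z_i).
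\]
The \textbf{histogram} on a partition $m$ is $\hat s_m:=\sum_{K\in m}h_K\one_K$, where $h_K:=N_K/(n\lambda_n(K))$, and $h_K:=0$ if $\lambda_n(K)=0$. We denote by $V_m$ the set of nonnegative functions constant on each cell of $m$, and put $\Hc^2(s,V_m):=\inf_{f\in V_m}\Hc^2(s,f)$.

A dyadic cube of depth $j$ is a product of intervals $[i2^{-j},(i+1)2^{-j})$, with the right endpoint included when it equals $1$. Its children are the dyadic cubes of depth $j+1$ inside it.

\begin{definition}
A \textbf{dyadic partition} $m$ of a unit cube is specified by a finite set $\T(m)$ of dyadic cubes, closed under taking parents, whose members we call split. The cells of $m$ are the unsplit children of split cubes. The empty set $\T(m)$ gives the one-cell partition $m_0$. The common refinement $m\vee m'$ is specified by $\T(m)\cup\T(m')$. For $1\le\ell\le\infty$, $\M_\ell$ is the set of dyadic partitions of $[0,1]^D$ whose cells have depth at most $\ell$.
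\end{definition}

These are the partitions of DeVore and Yu \cite{DY}, and $\M_\ell$ contains the family with the same name in \cite{BRH}.

\begin{definition}
The \textbf{face} of a dyadic cube $K=Q\times Y$, with $Q\subseteq\chi\times\I$ and $Y\subseteq\chi$, is $Q$. The \textbf{shadow} $\pi(m)$ is the dyadic partition of $\chi\times\I$ whose split cubes are the faces of the members of $\T(m)$. The \textbf{complexity} of $m$ is the observable quantity
\[
\Delta(m):=|m|+\sum_{Q\in\pi(m)}\omega(T_Q).
\]
\end{definition}

The face of each cell of $m$ is a union of cells of $\pi(m)$. For the regular partition of depth $j$ we have $|m|=2^{jD}$ and $|\pi(m)|=2^{j(d_1+d_2)}$. The following elementary facts are proved in Section~\ref{prf:basic}.

\begin{lemma}\label{lem:basic}
Let $m,m'\in\M_\infty$.
\begin{enumerate}
\item With $c_Q:=\sum_{Q'\text{ child of }Q}\omega(T_{Q'})-\omega(T_Q)\ge0$,
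\[
\Delta(m)=1+\omega(n)+(2^D-1)|\T(m)|+\sum_{Q\in\T(\pi(m))}c_Q .
\]
\item $\Delta(m\vee m')\le\Delta(m)+\Delta(m')$.
\item $|\pi(m)|\le|m|$ and $\Delta(m)\le|m|+|\pi(m)|\,\omega(n/|\pi(m)|)$.
\item $\sum_{m\in\M_\infty}4^{-|m|}\le1$.
\end{enumerate}
\end{lemma}

All the probability needed for the upper bound is contained in the next proposition, which controls every histogram at every time. Its proof is sketched in Appendix~\ref{app:sketch} and given in full in Section~\ref{prf:uniform}.

\begin{proposition}\label{prop:uniform}
Let $C_0:=10^5$. For every CMC there is a random variable $\Xi\ge0$, with $\Pb(\Xi>\xi)\le e^{-\xi}$ for all $\xi\ge0$, such that almost surely, for all $n\ge1$ and all $m\in\M_\infty$,
\[
\Hc^2(s,\hat s_m)\le C_0\Big\{\Hc^2(s,V_m)+\frac{\Delta(m)+\Xi}{n}\Big\}.
\]
\end{proposition}

We now define the estimator. Fix $L\ge2C_0$ and $1\le\ell\le\infty$, and put $\ell':=\min(\ell,n)$ and $\pen(m):=L\Delta(m)/n$. For a probability distribution $q$ on the finite set $\M_{\ell'}$, define the \textbf{contrast}
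\begin{equation}\label{eq:gamma}
\gamma(q):=\max_{m'\in\M_{\ell'}}\Big\{\sum_mq(m)\Hc^2(\hat s_m,\hat s_{m\vee m'})-\pen(m')\Big\}+\sum_mq(m)\pen(m).
\end{equation}
When $q$ is a point mass, this is a criterion of Goldenshluger--Lepski type \cite{GL}. The comparison of two histograms through their common refinement is due to Baraud and Birg\'e \cite{BB}. Choose $\hat q$, measurably, so that
\begin{equation}\label{eq:select}
\gamma(\hat q)\le\min_q\gamma(q)+\frac1n,
\end{equation}
and let $\bar s:=\big(\sum_m\hat q(m)\sqrt{\hat s_m}\big)^2$. Let $\hat m$ minimize $\Hc(\hat s_m,\bar s)$ over the support of $\hat q$. Our estimator is the histogram $\hat s:=\hat s_{\hat m}$.

\begin{proposition}\label{prop:lp}
A distribution $\hat q$ satisfying \eqref{eq:select}, supported on at most $n\ell'+1$ nested partitions, can be obtained from one linear program with $O(n\ell')$ variables and constraints. In particular, for fixed $L$ and given the $\mu$-measures of dyadic cubes, $\hat s$ can be computed in time polynomial in $n$ and $2^D$, even if $\ell=\infty$.
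\end{proposition}

The proof is in Section~\ref{prf:lp}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $L\ge2C_0$ and $1\le\ell\le\infty$. For every CMC and every $\xi\ge0$, with probability at least $1-e^{-\xi}$, simultaneously for all $n\ge1$,
\begin{equation}\label{eq:main}
\Hc^2(s,\hat s)\le22L\inf_{m\in\M_\ell}\Big\{\Hc^2(s,V_m)+\frac{\Delta(m)+\xi}{n}\Big\}.
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:mainE}
\E\,\Hc^2(s,\hat s)\le44L\;\E\inf_{m\in\M_\ell}\Big\{\Hc^2(s,V_m)+\frac{|m|}{n}+\frac{|\pi(m)|}{n}\log\log\Big(e^e+\frac{n}{|\pi(m)|}\Big)\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Since $|\pi(m)|\le|m|$ and $\omega(n)\le1.5+\log n$, inequality \eqref{eq:mainE} implies \eqref{eq:old} for $\hat s$. The oracle partition may depend on the trajectory, and \eqref{eq:main} remains valid when the experiment is stopped at a data-dependent time. The constants do not depend on the dimension. We have not tried to optimize them.
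\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We argue pathwise on the event of Proposition~\ref{prop:uniform}. Fix $n$ and $m^*\in\M_\ell$, and let
\[
R=R(m^*):=\Hc^2(s,V_{m^*})+\frac{\Delta(m^*)+\Xi}{n}.
\]
It suffices to prove $\Hc^2(s,\hat s)\le22LR$. Indeed, \eqref{eq:main} then follows from the tail bound on $\Xi$, and \eqref{eq:mainE} follows from Lemma~\ref{lem:basic}(3) and $\E\,\Xi\le1\le|m|$.

\textbf{Case I ($m^*\in\M_{\ell'}$):}
For any $m$ we have $V_{m^*}\subseteq V_{m\vee m^*}$. Proposition~\ref{prop:uniform}, Lemma~\ref{lem:basic}(2) and $L\ge2C_0$ therefore give
\begin{equation}\label{eq:join}
2\Hc^2(s,\hat s_{m^*})\le LR,\qquad 2\Hc^2(s,\hat s_{m\vee m^*})\le LR+\pen(m).
\end{equation}
By the triangle inequality, $\Hc^2(\hat s_{m^*},\hat s_{m^*\vee m'})\le2LR+\pen(m')$ for all $m'$. Since $\pen(m^*)\le LR$, the point mass at $m^*$ has contrast at most $3LR$. Since $1/n\le LR$, we get $\gamma(\hat q)\le4LR$. Taking $m'=m^*$ in \eqref{eq:gamma} yields
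\[
\sum_m\hat q(m)\big\{\Hc^2(\hat s_m,\hat s_{m\vee m^*})+\pen(m)\big\}\le5LR .
\]
By \eqref{eq:join} again, $\Hc^2(s,\hat s_m)\le2\Hc^2(\hat s_m,\hat s_{m\vee m^*})+LR+\pen(m)$. Hence
\[
\sum_m\hat q(m)\Hc^2(s,\hat s_m)\le11LR .
\]
Finally, $\sqrt{\bar s}$ is the $\hat q$-mean of $\sqrt{\hat s_m}$ in $L^2(\lambda_n)$. The bias--variance identity and the choice of $\hat m$ give
\[
\sum_m\hat q(m)\Hc^2(s,\hat s_m)=\Hc^2(s,\bar s)+\sum_m\hat q(m)\Hc^2(\bar s,\hat s_m)\ge\Hc^2(s,\bar s)+\Hc^2(\bar s,\hat s)\ge\tfrac12\Hc^2(s,\hat s).
\]

\textbf{Case II ($m^*\notin\M_{\ell'}$):}
Now $m^*$ has a cell of depth greater than $n$, so $|\T(m^*)|>n$. Lemma~\ref{lem:basic}(1) gives $\Delta(m^*)\ge\Delta(m_0)+n$. Also $\Hc^2(s,V_{m_0})\le\Hc^2(s,0)=1/2$. Thus $R(m_0)\le R(m^*)$, and Case I applied to $m_0$ finishes the proof.
\end{proof}

\section{Minimax Optimality of the Penalty}\label{sec:lower}

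In this section and the next, $\mu$ is Lebesgue measure. To isolate the penalty, we consider chains for which the approximation term vanishes.

\begin{definition}
The class $\mathcal C_n(k,\kappa)$ consists of the CMCs for which there is a nonrandom $m\in\M_\infty$ with $|m|\le k$, $|\pi(m)|\le\kappa$, and $\Hc^2(s,V_m)=0$ almost surely.
\end{definition}

A regular partition with $k$ cells has a shadow with $k^{(d_1+d_2)/D}$ cells, and no partition with $k$ cells has a shadow with more than $k$. The next theorem covers the interval between these two values.

\begin{theorem}\label{thm:lower}
Let $4^D\le\kappa\le k\le n$ and $\kappa\ge k^{(d_1+d_2)/D}$. There are a constant $c>0$ depending only on $D$ and a universal constant $C$ such that
\[
c\,\frac{k+\kappa\,\omega(n/\kappa)}{n}\le\inf_{\tilde s}\sup_{\mathcal C_n(k,\kappa)}\E\,\Hc^2(s,\tilde s)\le C\,\frac{k+\kappa\,\omega(n/\kappa)}{n},
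\]
where the infimum is over all estimators. The lower bound holds even with the initial law and the policy fixed, as functions of $(n,k,\kappa,d_1,d_2)$, and known to the statistician.
\end{theorem}

Taking $\kappa=k$ shows that the smallest possible penalty depending only on $|m|$ and $n$ has order $|m|\log\log(e^e+n/|m|)/n$. In particular, no estimator satisfies \eqref{eq:old} with penalty $C|m|/n$ for all CMCs.

We use one lemma for each term. The first is Assouad's argument \cite[Chapter 2]{Tsy}, adapted to a random loss. It is proved in Section~\ref{prf:assouad}.

\begin{lemma}\label{lem:assouad}
Let $\psi:[0,1]^D\to[-1,1]$ satisfy $\int\psi(z,y)\,dy=0$ for all $z$, and let $\alpha:=\int\psi^2>0$. Let $j\ge0$ satisfy $k_j:=2^{jD}\le n$. For each dyadic cube $K$ of depth $j$, let $\psi_K$ be $\psi$ composed with the natural affine map from $K$ to the unit cube, and zero off $K$. Put
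\[
s_\varepsilon:=1+\eta\sum_K\varepsilon_K\psi_K,\qquad\varepsilon\in\{0,1\}^{k_j},\qquad\eta:=\alpha\sqrt{k_j/(768n)} .
\]
Let $X_0$ be uniform, and let each control be uniform and independent of everything preceding it. Then every estimator satisfies $\max_\varepsilon\E_\varepsilon\Hc^2(s_\varepsilon,\tilde s)\ge c\,\alpha^3k_j/n$, with $c$ universal.
\end{lemma}

The second lemma gives a way to stop sampling while a null hypothesis is still plausible, yet late enough that confusing it with an alternative is costly. The rule is a mixture likelihood ratio test in the sense of Robbins \cite{Robbins}. Its analysis over disjoint time windows follows a classical idea that goes back to Farrell \cite{Farrell}. The proof is in Section~\ref{prf:stop}.

\begin{lemma}\label{lem:stop}
Let $w\ge2$ be an integer, $J:=3^w$, and $\delta_l:=w^{-l/2}$ for $1\le l\le J$. Under $P_\theta$, let $\epsilon_1,\epsilon_2,\dots$ be i.i.d.\ signs with mean $\theta$. Define
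\[
\Lambda_t:=\frac1J\sum_{l=1}^J\prod_{i=1}^t(1+\delta_l\epsilon_i),\qquad\tau:=\min\big(\inf\{t:\Lambda_t\ge16\},\,w^{J+1}\big).
\]
Then $\tau\le\exp(e^{2w})$, $\Lambda_\tau\le32$, and $J^{-1}\sum_{l=1}^J\delta_l^2\,E_{\delta_l}\tau\ge w/3$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The upper bound is \eqref{eq:mainE} with $L=2C_0$ and $\ell=\infty$. We prove the lower bound for each term separately. The larger of the two bounds gives the claim.

\textbf{Step I (the term $k/n$):}
Choose $j$ with $2^{(j+1)D}\le k<2^{(j+2)D}$. Let $\psi(z,y)$ be $1$ if $y_1\ge1/2$ and $-1$ otherwise. Each $s_\varepsilon$ of Lemma~\ref{lem:assouad} is constant on the cells of the regular partition of depth $j+1$. That partition has at most $k$ cells, and its shadow has at most $k^{(d_1+d_2)/D}\le\kappa$ cells. The minimax risk is therefore at least $c\,4^{-D}k/n$.

\textbf{Step II (a partition with a large shadow):}
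Now let $j$ be the largest integer for which $r:=2^{jd_2}$ satisfies $2^{D+1}r\le\kappa$. Since $\kappa\ge4^D$, we have $j\ge1$, $r\ge2$ and $4^{-D}\kappa\le r\le\kappa$. If $n/r<\exp(e^4)$, then $\omega(n/\kappa)\le5$ and Step I suffices. Otherwise put $w:=\lfloor\frac12\log\log(n/r)\rfloor\ge2$, so that
\begin{equation}\label{eq:w}
\exp(e^{2w})\le n/r,\qquad\omega(n/\kappa)\le\omega(n/r)\le2w+3\le4w .
\end{equation}

Let $I_1,\dots,I_r$ be the dyadic cubes of depth $j$ in $\I$. Let $B:=[0,2^{-j})^{d_1}$, and cut $B$ into halves $B_-$ and $B_+$ along the first coordinate. For $\vartheta\in[0,1]$ and $\theta\in[0,1]^r$, define
\[
f_\vartheta:=\frac{(1+\vartheta)\one_{B_+}+(1-\vartheta)\one_{B_-}}{\mu(B)},\qquad s_\theta(x,a,y):=f_{\theta_u}(y)\quad\text{for }a\in I_u .
\]
Start from $X_0=0$, so that the state never leaves $B$. Let $m$ split exactly the cubes $[0,2^{-i})^{d_1}\times I\times[0,2^{-i})^{d_1}$, where $1\le i\le j$ and $I$ has depth $i$, together with the unit cube. There are at most $2r$ such cubes, so $|\pi(m)|\le|m|\le2^{D+1}r\le\kappa$. The function $s_\theta\one\{x\in B\}$ belongs to $V_m$ and is at empirical distance zero from $s_\theta$. Thus, under any policy, the chain belongs to $\mathcal C_n(k,\kappa)$.

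\textbf{Step III (the policy and the prior):}
Record a transition as $+1$ or $-1$ according as it lands in $B_+$ or $B_-$. For $u=1,\dots,r-1$ in turn, the policy plays the centre of $I_u$ until the rule of Lemma~\ref{lem:stop}, applied to the signs from this phase, stops. Let $\tau_u$ be the length of the phase. Afterwards the policy always plays the centre of $I_r$. By \eqref{eq:w}, all $r-1$ phases end by time $n$. The signs in phase $u$ are i.i.d.\ with mean $\theta_u$, so $\tau_u$ has the law of $\tau$ under $P_{\theta_u}$.

Set $\theta_r=0$. Draw $\theta_1,\dots,\theta_{r-1}$ independently, giving mass $1/2$ to $0$ and mass $1/(2J)$ to each $\delta_l$.

\textbf{Step IV (the Bayes risk):}
Fix an estimator $\tilde s$, and define
\[
\Lc_u(\vartheta):=\sum_{i<n:\,a_i\in I_u}\int\big(\sqrt{\tilde s(Z_i,y)}-\sqrt{f_\vartheta(y)}\big)^2dy,\qquad\text{so that}\quad 2n\Hc^2(s_\theta,\tilde s)\ge\sum_{u<r}\Lc_u(\theta_u).
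\]
Since $\int(\sqrt{f_\delta}-\sqrt{f_0})^2=2-\sqrt{1+\delta}-\sqrt{1-\delta}\ge\delta^2/4$, the triangle inequality gives $\Lc_u(0)+\Lc_u(\delta)\ge\tau_u\delta^2/8$ for $u<r$.

Fix $u<r$ and all coordinates of $\theta$ other than $\theta_u$. Let $\Pb^{(0)}$ and $\Pb^{(l)}$ be the laws of the whole trajectory when $\theta_u=0$ and $\theta_u=\delta_l$. The policy does not depend on $\theta$. Hence the density of $J^{-1}\sum_l\Pb^{(l)}$ with respect to $\Pb^{(0)}$ is the statistic $\Lambda_{\tau_u}$ of phase $u$, which is at most $32$. It follows that
\[
\frac12\E^{(0)}\Lc_u(0)+\frac1{2J}\sum_l\E^{(l)}\Lc_u(\delta_l)\ge\frac1{64J}\sum_l\E^{(l)}\big[\Lc_u(0)+\Lc_u(\delta_l)\big]\ge\frac1{512J}\sum_l\delta_l^2E_{\delta_l}\tau\ge\frac w{1536}.
\]
Average over the other coordinates and sum over $u$. The Bayes risk is at least $(r-1)w/(3072n)$, which is at least $c\,4^{-D}\kappa\,\omega(n/\kappa)/n$ by \eqref{eq:w}.
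\end{proof}

\begin{remark}
The iterated logarithm is not caused by degenerate densities. Run Steps III and IV with $B=\chi$ and $r=2^{d_2}$. Then $1/4\le s_\theta\le7/4$, and $s_\theta$ is constant on the $2^D$ cubes of depth one. For large $n$, every estimator still has worst-case risk at least $c\log\log n/n$.
\end{remark}

\section{Applications}

Partitions that approximate a smooth function have shadows of polynomially smaller size. For such functions the second term of the penalty does not affect the rate. Throughout this section $\hat s$ is computed with $L=2C_0$ and $\ell=\infty$, so it uses no knowledge of the smoothness. Put
\[
\rho_n(\sigma,R):=R^{2D/(2\sigma+D)}\,n^{-2\sigma/(2\sigma+D)} .
\]

\begin{corollary}\label{cor:holder}
Let $0<\sigma\le1$, and suppose that $|\sqrt{s(v)}-\sqrt{s(v')}|\le R|v-v'|^\sigma$ for all $v,v'\in[0,1]^D$. Then, for arbitrary controls and with $C$ depending only on $D$,
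\[
\E\,\Hc^2(s,\hat s)\le C\Big\{\rho_n(\sigma,R)+\frac{\omega(n)^{D/d_1}}{n}\Big\}.
\]
\end{corollary}

For Besov classes we use the seminorm $|\phi|_{\sigma,p}:=\sup_{h\ne0}|h|^{-\sigma}\|\phi(\cdot+h)-\phi\|_p$. The norm is taken over the points at which both terms are defined.

\begin{corollary}\label{cor:besov}
Let $0<\sigma\le1$, $1\le p<\infty$ and $|\sqrt s|_{\sigma,p}\le R$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\sigma>D/p$ and $s$ is continuous. The controls are arbitrary.
\item[(b)] $\sigma>D(1/p-1/2)$, and $n^{-1}\sum_{i<n}\Pb(Z_i\in\cdot)$ has a Lebesgue density bounded by $\Gamma$.
\end{enumerate}
Then $\E\,\Hc^2(s,\hat s)\le C\{\rho_n(\sigma,R)+\omega(n)^C/n\}$, where $C$ depends only on $d_1,d_2,\sigma,p$ and, in case (b), on $\Gamma$.
\end{corollary}

Both corollaries are proved in Section~\ref{prf:cor}. The rate $\rho_n$ is the usual nonparametric rate in dimension $D$, and we check there that it cannot be improved for the loss $\Hc$. The same partitions inserted in \eqref{eq:old} give only $(\log n/n)^{2\sigma/(2\sigma+D)}$.

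\begin{remark}
Corollaries 2 and 3 of \cite{BRH} are stated for $d_1=d_2=d$ with exponent $\sigma/(\sigma+d)$, which corresponds to a function of $2d$ variables. Here $s$ has $3d$ variables, and the lower bound shows that the exponent should read $2\sigma/(2\sigma+3d)$.
\end{remark}

\section{Conclusions}

Under arbitrary controls, dyadic histogram selection costs a constant for each cell and an iterated logarithm for each state-control cell. A polynomial-time estimator attains this cost, and no estimator improves on it by more than a factor depending on the dimension.

Several questions are not addressed here. Theorem~\ref{thm:lower} is a worst-case statement over partitions with given bounds on $|m|$ and $|\pi(m)|$, and a particular partition or policy can be easier. Its proof relies on the controls, so it does not imply that uncontrolled chains need the iterated logarithm. Our proven value of $L$ is too large for practical use and would have to be calibrated. It would also be useful to replace the linear program by a near-linear-time algorithm.

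\appendix

\section{Sketch of Proof of Proposition \ref{prop:uniform}}\label{app:sketch}

The stochastic error in a cell $K$ is $(\sqrt{N_K}-\sqrt{S_K})^2$, where $S_K$ is the compensator of $N_K$. An exponential supermartingale detects an error of size $b$ if its parameter is of order $\sqrt{b/S_K}$. Guessing the order of $S_K$ would cost $\log\log n$ in every cell, and this is what we must avoid.

\paragraph{Step I:} Guess only the order of the number of visits to each cell of the shadow. These guesses determine the number of visits to the face of every $K\in m$ within a factor of two.

\paragraph{Step II:} In each cell, wait until the compensator reaches $b$, and extrapolate linearly in the number of visits. If the approximation error in the cell is small compared with $b$, this predicts $S_K$ within a constant factor. Otherwise the approximation error already pays for a stochastic error of size $b$.

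\paragraph{Step III:} Mix over $b$, multiply over cells, and mix over partitions and guesses. Ville's inequality is then applied once. The method of mixtures is that of Robbins \cite{Robbins}, and products of mixtures are used in the same way by Kaufmann and Koolen \cite{KK}.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}\label{prf:basic}

\begin{proof}
\textbf{1.} We have $\Delta(m_0)=1+\omega(n)$. Each split adds $2^D-1$ cells to $m$. Splitting $Q$ in the shadow adds $c_Q$ to $\sum\omega(T_Q)$, and $c_Q\ge0$ by subadditivity.

\textbf{2.} Each cell of the common refinement of two dyadic partitions is a cell of one of them. Apply this to $m\vee m'$ and to $\pi(m\vee m')=\pi(m)\vee\pi(m')$.

\textbf{3.} Let $m\ne m_0$ and $Q\in\pi(m)$. The parent of $Q$ is the face of a split cube, and that cube has a child with face $Q$. This child is not split, because $Q$ is not. Thus each $Q\in\pi(m)$ is the face of a cell of $m$, and $|\pi(m)|\le|m|$. The second claim is Jensen's inequality, since $\sum_{Q\in\pi(m)}T_Q=n$.

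\textbf{4.} Starting from the unit cube, split each cube reached independently with probability $1/2$. The result is $m$ with probability $2^{-|m|-|\T(m)|}\ge4^{-|m|}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:uniform}}\label{prf:uniform}

We first consider one cube $K=Q\times Y$ and drop the subscript $K$ when convenient. Define
\[
e_i:=\one_K(Z_i,X_{i+1}),\qquad p_i:=\one_Q(Z_i)\int_Ys(Z_i,y)\,\mu(dy)=\E[e_i\mid\F_i]\in[0,1],
\]
and
\[
S_K:=\sum_{i<n}p_i,\qquad U_K:=(\sqrt{N_K}-\sqrt{S_K})^2,\qquad\beta_K:=\min_{h\ge0}\;n\int_K(\sqrt s-\sqrt h)^2d\lambda_n .
\]
Then $\sum_{K\in m}\beta_K=2n\Hc^2(s,V_m)$. Let $h^*$ attain the minimum, and put $\nu:=h^*\mu(Y)$. For $n'\le n$, apply the triangle inequality to $\sqrt s\,\one_K$ and $\sqrt{h^*}\one_K$ in $L^2(\sum_{i<n'}\delta_{Z_i}\otimes\mu)$. This gives
\begin{equation}\label{eq:prefix}
\Big|\Big(\sum_{i<n'}p_i\Big)^{1/2}-\Big(\nu\sum_{i<n'}\one_Q(Z_i)\Big)^{1/2}\Big|\le\sqrt{\beta_K}.
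\end{equation}
If $\lambda_n(K)>0$, the distance between $\sqrt{h^*}\one_K$ and $\sqrt{h_K}\one_K$ in $L^2(n\lambda_n)$ is $|\sqrt{\nu T_Q}-\sqrt{N_K}|$. By \eqref{eq:prefix} with $n'=n$, this is at most $\sqrt{\beta_K}+\sqrt{U_K}$. Hence
\begin{equation}\label{eq:cellloss}
n\int_K(\sqrt s-\sqrt{h_K})^2d\lambda_n\le\big(2\sqrt{\beta_K}+\sqrt{U_K}\big)^2\le8\beta_K+2U_K ,
\end{equation}
and this is trivially true if $\lambda_n(K)=0$.

Fix a nonrandom guess $t\ge0$ for $T_Q$ and an integer $b\ge1$. Let
\[
\zeta:=\inf\{i\ge0:p_0+\dots+p_i\ge b\}.
\]
On $\{\zeta<\infty\}$, put $T':=\sum_{i\le\zeta}\one_Q(Z_i)$ and $v:=\min(1,\sqrt{T'/t})$, with $v:=1$ if $t=0$. Define
\[
(u_i^+,u_i^-):=\begin{cases}(1,0)&\text{if }i\le\zeta,\\(v,-v)&\text{if }i>\zeta,\end{cases}\qquad
G_n^\pm(K,t,b):=\sum_{i<n}\big\{u_i^\pm(e_i-p_i)-(u_i^\pm)^2p_i\big\}.
\]
The variables $u_i^\pm$ are $\F_i$-measurable, lie in $[-1,1]$, and do not depend on $n$. Finally, let
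\[
M_n(K,t):=\frac12+\frac14\sum_{b\ge1}2^{-b}\big(e^{G_n^+(K,t,b)}+e^{G_n^-(K,t,b)}\big).
\]
The following lemma is a pathwise statement.

\begin{lemma}\label{lem:cell}
Let $C_1:=18\cdot24^2=10368$. Whenever $T_Q\le t\le2T_Q$,
\[
U_K\le C_1\big\{\log M_n(K,t)+4\beta_K+3\big\}.
\]
\end{lemma}

\begin{proof}
Let $b:=\lfloor U/C_1\rfloor$. We claim that
\begin{equation}\label{eq:claim}
b\ge\max(1,4\beta)\quad\Longrightarrow\quad\max(G_n^+,G_n^-)\ge2b,
\end{equation}
where $G_n^\pm=G_n^\pm(K,t,b)$.

\textbf{Case I ($\zeta\ge n$):} Here $S<b<U$. If $N\le S$ we would have $U\le S$. So $N>S$, and then $N\ge U$. Therefore $G_n^+=N-2S\ge(C_1-2)b\ge2b$.

\textbf{Case II ($\zeta<n$):} Let $N':=\sum_{i\le\zeta}e_i$ and $S':=\sum_{i\le\zeta}p_i$. Then $b\le S'\le b+1\le2b$, and $\sqrt\beta\le\frac12\sqrt{S'}\le\frac12\sqrt S$. Using \eqref{eq:prefix} with $n'=\zeta+1$ and with $n'=n$, we obtain
\[
\tfrac14S'\le\nu T'\le\tfrac94S',\qquad\tfrac14S\le\nu T_Q\le\tfrac94S .
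\]
Thus $S'/9\le ST'/T_Q\le9S'$. Since $T'\le T_Q\le t\le2T_Q$, we have $v^2=T'/t$, and so
\begin{equation}\label{eq:v}
b/18\le v^2S\le18b .
\end{equation}
Because $0\le v\le1$,
\begin{align*}
G_n^+&=N'-2S'+v\{(N-N')-(S-S')\}-v^2(S-S')\ \ge\ v(N-S)-2S'-v^2S,\\
G_n^-&=v\{(S-S')-(N-N')\}-v^2(S-S')\ \ge\ v(S-N)-S'-v^2S .
\end{align*}
Now $|N-S|=\sqrt U(\sqrt N+\sqrt S)\ge\sqrt{US}$. By \eqref{eq:v} and $U\ge C_1b$, we get $v|N-S|\ge\sqrt{Ub/18}\ge24b$. Hence $\max(G_n^+,G_n^-)\ge24b-4b-18b=2b$, which proves \eqref{eq:claim}.

If $b\ge\max(1,4\beta)$, then \eqref{eq:claim} gives $M_n\ge\frac142^{-b}e^{2b}\ge\frac14e^b$. Otherwise $b\le4\beta$, and we use $M_n\ge\frac12$. In both cases
\[
\log M_n\ge b-4\beta-\log4\ge U/C_1-4\beta-3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Fix $m\in\M_\infty$, and let $u_{i,K}\in[-1,1]$, $K\in m$, be $\F_i$-measurable. The cells are disjoint and $e^u-1\le u+u^2$ on $[-1,1]$. Therefore
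\[
\E\Big[\exp\Big(\sum_{K\in m}u_{i,K}e_{i,K}\Big)\Big|\F_i\Big]=1+\sum_{K\in m}(e^{u_{i,K}}-1)p_{i,K}\le\exp\Big(\sum_{K\in m}(u_{i,K}+u_{i,K}^2)p_{i,K}\Big).
\]
It follows that $\exp\big(\sum_{K\in m}\sum_{i<n}\{u_{i,K}(e_{i,K}-p_{i,K})-u_{i,K}^2p_{i,K}\}\big)$ is a supermartingale starting at $1$. For nonrandom $(t_K)_{K\in m}$, the product $\prod_{K\in m}M_n(K,t_K)$ expands into a convex combination of such processes, with the constant term of $M_n$ corresponding to $u\equiv0$. So it too is a supermartingale starting at $1$.

For a vector $\mathbf r=(r_Q)_{Q\in\pi(m)}$ of nonnegative integers, let $t_K(\mathbf r)$ be the sum of $2^{r_Q}-1$ over the cells $Q\in\pi(m)$ contained in the face of $K$. Define
\[
M_n^*:=\sum_{m\in\M_\infty}4^{-|m|}\sum_{\mathbf r}\ \prod_{Q\in\pi(m)}\frac1{(r_Q+1)(r_Q+2)}\ \prod_{K\in m}M_n(K,t_K(\mathbf r)).
\]
By Lemma~\ref{lem:basic}(4) and $\sum_{r\ge0}1/((r+1)(r+2))=1$, this is a nonnegative supermartingale with $M_0^*\le1$. By Ville's inequality, $\Xi:=\log\max(1,\sup_nM_n^*)$ has the required tail.

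Now fix a trajectory, $n$ and $m$, and look at the term with $r_Q:=\lceil\log_2(1+T_Q)\rceil$. We have $T_Q\le2^{r_Q}-1\le2T_Q$. Summing over $Q$ shows that $t_K(\mathbf r)$ satisfies the hypothesis of Lemma~\ref{lem:cell} for each $K\in m$. Also $r_Q+\frac32\le\frac52+\log_2(1+T_Q)\le e\log(e^e+T_Q)$, so
\[
\log\{(r_Q+1)(r_Q+2)\}\le2\log(r_Q+\tfrac32)\le2+2\omega(T_Q)\le4\omega(T_Q).
\]
Since this term of $M_n^*$ is at most $e^\Xi$,
\[
\sum_{K\in m}\log M_n(K,t_K(\mathbf r))\le\Xi+|m|\log4+4\sum_{Q\in\pi(m)}\omega(T_Q).
\]
Combining this with \eqref{eq:cellloss} and Lemma~\ref{lem:cell} gives
\begin{align*}
2n\Hc^2(s,\hat s_m)&\le(8+8C_1)\sum_{K\in m}\beta_K+2C_1\Big\{\Xi+(3+\log4)|m|+4\sum_{Q\in\pi(m)}\omega(T_Q)\Big\}\\
&\le9C_1\big\{2n\Hc^2(s,V_m)+\Delta(m)+\Xi\big\}.
\end{align*}
As $9C_1\le C_0$, the proof is complete.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lp}}\label{prf:lp}

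\begin{proof}
Let $\mathcal A$ be the set of dyadic cubes of depth less than $\ell'$ with $N_K>0$, and let $\mathcal B$ be the set of their faces. Each set has at most $n\ell'$ elements, and $\mathcal A$ is closed under taking parents. Splitting a cube with $N_K=0$ does not alter a histogram. Hence replacing $\T(m)$ by $\T(m)\cap\mathcal A$ changes neither $\hat s_m$ nor any $\hat s_{m\vee m'}$. By Lemma~\ref{lem:basic}(1), it does not increase $\pen(m)$. We may therefore restrict both $q$ and $m'$ in \eqref{eq:gamma} to partitions whose split cubes lie in $\mathcal A$.

Write $K^\uparrow$ for the parent of $K$. Let $\mathcal P$ be the polytope of all $v=(x,z)\in[0,1]^{\mathcal A}\times[0,1]^{\mathcal B}$ such that
\[
x_K\le x_{K^\uparrow}\quad\text{and}\quad x_K\le z_Q\qquad\text{for each }K\in\mathcal A\text{ with face }Q .
\]
Here $x_{K^\uparrow}:=1$ when $K$ is the unit cube, and $x_K:=0$ for $K\notin\mathcal A$. Define the affine functions
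\[
\iota_K(v):=x_{K^\uparrow}-x_K,\qquad P(v):=\frac Ln\Big\{1+\omega(n)+(2^D-1)\sum_{K\in\mathcal A}x_K+\sum_{Q\in\mathcal B}c_Qz_Q\Big\}.
\]
Let $v(m)\in\mathcal P$ be the pair of indicator vectors of $\T(m)$ and $\T(\pi(m))$. Then $\iota_K(v(m))=\one\{K\in m\}$ and $P(v(m))=\pen(m)$. With $g(K,K'):=\frac12\lambda_n(K')(\sqrt{h_K}-\sqrt{h_{K'}})^2$, put
\[
F(v,v'):=\sum_{K'\subsetneq K}g(K,K')\,\iota_K(v)\,\iota_{K'}(v')-P(v')+P(v).
\]
Only children $K'$ of members of $\mathcal A$ contribute. The sum thus has at most $2^Dn\ell'^2$ terms, each with $0\le g\le1$. The histograms $\hat s_m$ and $\hat s_{m\vee m'}$ differ only on cells of $m'$ strictly contained in cells of $m$, so
\[
F(v(m),v(m'))=\Hc^2(\hat s_m,\hat s_{m\vee m'})-\pen(m')+\pen(m).
\]

For a distribution $q$, let $\bar v(q):=\sum_mq(m)v(m)\in\mathcal P$. Conversely, for $v=(x,z)\in\mathcal P$, let $q_v$ be the law of the partition with split cubes $\{K:x_K>\vartheta\}$, where $\vartheta$ is uniform on $[0,1]$. This is the standard threshold rounding \cite{Lovasz}. The law $q_v$ is supported on at most $|\mathcal A|+1$ nested partitions. The point $\bar v(q_v)$ has first component $x$, and its coordinate at $Q$ is $\max\{x_K:K\text{ has face }Q\}\le z_Q$. Since $c_Q\ge0$, passing from $v$ to $\bar v(q_v)$ preserves each $\iota_K$ and does not increase $P$.

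The function $F$ is affine in each argument. Rounding the second argument therefore shows that
\[
\Phi(v):=\max_{v'\in\mathcal P}F(v,v')=\max_{m'}F(v,v(m')),
\]
so $\gamma(q)=\Phi(\bar v(q))$. Rounding the first argument shows that $\gamma(q_v)\le\Phi(v)$. Consequently $\min\gamma=\min_{\mathcal P}\Phi$, and $q_v$ satisfies \eqref{eq:select} whenever $\Phi(v)\le\min_{\mathcal P}\Phi+1/n$.

Replacing the inner maximization by its dual turns $\min_{\mathcal P}\Phi$ into a linear program with $O(n\ell')$ variables and constraints. Its coefficients can first be rounded to rationals of polynomial bit length, changing $F$ by at most $1/(2n)$ on $\mathcal P^2$. Rational linear programs are solvable in polynomial time \cite{Schrijver}. It remains to compare at most $n\ell'+1$ histograms with their average, which also takes polynomial time.
\end{proof}

\subsection{Proof of Lemma \ref{lem:assouad}}\label{prf:assouad}

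\begin{proof}
Each $s_\varepsilon$ is a transition density with values in $[\frac12,\frac32]$. Given $Z_0,\dots,Z_{i-1}$, the variable $Z_i$ therefore has a density with values in $[\frac12,\frac32]$. Fix $K=Q\times Y$ of depth $j$, write $|Q|$ and $|Y|$ for the volumes, and let $W:=\sum_{i<n}\int\psi_K(Z_i,y)^2dy\le|Y|T_Q$. Since $n|Q|\ge1$, we have $\E_\varepsilon T_Q^2\le\frac32n|Q|+\frac94n^2|Q|^2\le4n^2|Q|^2$. Thus
\[
\frac{\alpha n}{2k_j}\le\E_\varepsilon W\le\frac{3n}{2k_j},\qquad\E_\varepsilon W^2\le\frac{4n^2}{k_j^2}.
\]
Let $\varepsilon'$ differ from $\varepsilon$ only at $K$, and let $P,P'$ be the two laws of the trajectory. The chain rule and the $\chi^2$ bound on the Kullback--Leibler divergence give
\[
\mathrm{KL}(P,P')\le2\eta^2\,\E_\varepsilon W\le3\eta^2n/k_j=\alpha^2/256 .
\]
We have $(1-x)_+\le2|1-\sqrt x|$ for $x\ge0$, and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P,P')$. By the Cauchy--Schwarz inequality,
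\[
\int W\min(dP,dP')\ge\E_\varepsilon W-2\sqrt{\E_\varepsilon W^2\cdot\mathrm{KL}(P,P')}\ge\frac{\alpha n}{4k_j}.
\]
Let $\Lc_K(\varepsilon):=n\int_K(\sqrt{\tilde s}-\sqrt{s_\varepsilon})^2d\lambda_n$. Since $(\sqrt{s_\varepsilon}-\sqrt{s_{\varepsilon'}})^2\ge\eta^2\psi_K^2/6$, we have $\Lc_K(\varepsilon)+\Lc_K(\varepsilon')\ge\eta^2W/12$. Therefore
\[
\E_\varepsilon\Lc_K(\varepsilon)+\E_{\varepsilon'}\Lc_K(\varepsilon')\ge\frac{\eta^2\alpha n}{48k_j}=\frac{\alpha^3}{48\cdot768}.
\]
Average over $\varepsilon$, sum over $K$, and use $\sum_K\Lc_K(\varepsilon)=2n\Hc^2(s_\varepsilon,\tilde s)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stop}}\label{prf:stop}

\begin{proof}
The first claim follows from $\log\log(w^{J+1})=\log(3^w+1)+\log\log w\le2w$. The second holds because $\Lambda_0=1$ and $\Lambda_t\le2\Lambda_{t-1}$.

For the third, let $\tau_0:=\inf\{t:\Lambda_t\ge16\}$ and $t_l:=w^{l+1}$, so that $\delta_l^2t_{l-1}=1$ and $\delta_l^2t_l=w$. Under $P_0$ the process $\Lambda_t$ is a nonnegative martingale, so $P_0(\tau_0<\infty)\le1/16$. The likelihood ratio of $P_{\delta_l}$ to $P_0$ on the first $t$ signs has second moment $(1+\delta_l^2)^t$ under $P_0$. Hence every event $A$ determined by those signs satisfies
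\[
P_{\delta_l}(A)\le\big(e^{t\delta_l^2}P_0(A)\big)^{1/2}.
\]
In particular $P_{\delta_l}(\tau_0\le t_{l-1})\le\sqrt e/4$. The events $A_l:=\{t_{l-1}<\tau_0\le t_l\}$ are disjoint, so
\[
\frac1J\sum_{l=1}^JP_{\delta_l}(A_l)\le\Big(\frac{e^w}{J}\sum_{l=1}^JP_0(A_l)\Big)^{1/2}\le\frac14 .
\]
It follows that $J^{-1}\sum_lP_{\delta_l}(\tau_0>t_l)\ge1-(1+\sqrt e)/4>1/3$. On $\{\tau_0>t_l\}$ we have $\tau\ge t_l$, and so $\delta_l^2\tau\ge w$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:holder} and \ref{cor:besov}}\label{prf:cor}

\begin{proof}
Suppose that for some $\varrho\in(0,1)$ and every $j\ge0$ there is a dyadic partition $m^{(j)}$ with
\begin{equation}\label{eq:approx}
\E\,\Hc^2(s,V_{m^{(j)}})\le CR^22^{-2j\sigma},\qquad|m^{(j)}|\le C2^{jD},\qquad|\pi(m^{(j)})|\le C2^{jD(1-\varrho)} .
\end{equation}
By Young's inequality, $2^{jD(1-\varrho)}\omega(n)\le2^{jD}+\omega(n)^{1/\varrho}$. Take the smallest $j\ge0$ with $2^{j(D+2\sigma)}\ge nR^2$. Then \eqref{eq:mainE} gives
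\[
\E\,\Hc^2(s,\hat s)\le C\big\{\rho_n(\sigma,R)+\omega(n)^{1/\varrho}/n\big\}.
\]
For Corollary~\ref{cor:holder}, the regular partitions satisfy \eqref{eq:approx} with $\varrho=d_1/D$.

\textbf{Besov classes.} We verify \eqref{eq:approx} by level-dependent thresholding, in the manner of \cite{DY,BM}. In case (b) we may replace $p$ by $\min(p,2)$. Let $\phi:=\sqrt s$, let $\phi_K$ be its mean over $K$, and let $b_K:=\max|\phi_{K'}-\phi_K|$ over the children $K'$ of $K$. For $K$ of depth $i$, Jensen's inequality gives
\[
b_K^p\le2^D\,2^{2iD}\int_K\int_K|\phi(v)-\phi(v')|^p\,dv\,dv' .
\]
Sum over $K$ and substitute $h=v'-v\in[-2^{-i},2^{-i}]^D$. With $R':=4^D\sqrt D\,R$, we obtain
\begin{equation}\label{eq:coef}
2^{-iD}\sum_{K\text{ of depth }i}b_K^p\le(R'2^{-i\sigma})^p .
\end{equation}
Choose $\beta>D/p-\sigma$ such that $\beta<0$ in case (a), and $\beta(2-p)<\sigma p$ in case (b). The assumptions on $\sigma$ make this possible. Put $\eta:=p(\sigma+\beta)-D>0$ and $\epsilon:=R'2^{-j\sigma}$.

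For $l\ge0$, mark a cube of depth $j+l$ if $b_K>\epsilon2^{\beta l}$. By \eqref{eq:coef}, at most $2^{jD-\eta l}$ cubes of that depth are marked. Let $m^{(j)}$ split all cubes of depth less than $j$, all marked cubes, and all their ancestors. At most $C2^{jD-\eta l}$ cubes of depth $j+l$ are split, so $|m^{(j)}|\le C2^{jD}$.

To bound the shadow, let $l_0:=\lfloor jd_1/(2d_1+2d_2)\rfloor$. There are at most $2\cdot2^{j(D-d_1/2)}$ dyadic cubes of depth at most $j+l_0$ in $\chi\times\I$. There are at most $C2^{jD-\eta l_0}$ split cubes of greater depth. This proves the last inequality in \eqref{eq:approx} for some $\varrho\in(0,1)$.

Let $g:=\sum_{K\in m^{(j)}}\phi_K\one_K$, so that $g^2\in V_{m^{(j)}}$. Then $\phi-g=\sum_{l\ge0}g_l$, where $g_l$ equals $\phi_{K'}-\phi_K$ on each child $K'$ of each unsplit cube $K$ of depth $j+l$, and vanishes elsewhere. The series converges in $L^2$, and uniformly if $\phi$ is continuous. Unsplit cubes are unmarked. In case (a), $\sup|g_l|\le\epsilon2^{\beta l}$, so $\sup|\phi-g|\le C\epsilon$. In case (b), \eqref{eq:coef} gives
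\[
\|g_l\|_2^2\le(\epsilon2^{\beta l})^{2-p}(\epsilon2^{-\sigma l})^p ,
\]
so $\|\phi-g\|_2\le C\epsilon$, and $\E\,\Hc^2(s,g^2)\le\Gamma\|\phi-g\|_2^2/2$. In both cases the first inequality in \eqref{eq:approx} follows.

\textbf{Optimality of the rate.} Apply Lemma~\ref{lem:assouad} with $\psi(v):=\prod_{i=1}^D\sin(2\pi v_i)$, which is Lipschitz and vanishes on the boundary of the cube. The $\sigma$-H\"older constant of $\sqrt{s_\varepsilon}$ is then at most $C2^{j\sigma}(2^{jD}/n)^{1/2}$, and so is each seminorm $|\sqrt{s_\varepsilon}|_{\sigma,p}$. Fix $R>0$ and take the largest $j$ for which this bound is at most $R$. For large $n$ we have $j\ge0$ and $2^{jD}\le n$, and the lemma gives the lower bound $c\,\rho_n(\sigma,R)$. These chains have continuous transition densities and satisfy the density condition in (b) with $\Gamma=3/2$.
\end{proof}

\end{document}
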